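# The Price of Computation-Delay Independence in Asynchronous Decentralized SGD: An Exact Communication–Rate Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Pu showed that Asynchronous Decentralized SGD (ADSGD) converges on non-convex problems with computation-delay-independent step sizes while sending one vector per update. Its fixed points are biased, and this bias limits its rate. We prove that the bias is unavoidable for linear gossip methods whose guarantees are uniform in the computation delay. Consider any such method that multicasts $p$ vectors per update, with unlimited memory and arbitrary time-varying coefficients. After $T$ rounds, in each of which every agent updates at least once, its worst-case average squared gradient is $\Omega(T^{-2p/(2p+1)})$. This holds for scalar quadratics on a ring, without noise or communication delay. A $p$-stage extension of ADSGD attains this exponent for smooth non-convex objectives on every connected network. With gradient noise, the minimax rate is $\Theta(T^{-2p/(2p+1)}+\sigma T^{-1/2})$. Thus a retuned ADSGD is optimal among one-vector methods, and no fixed number of vectors recovers the noiseless synchronous rate $1/T$.

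## 1 Introduction

A network of $n$ agents seeks a stationary point of
$$f(x)=\sum_{i}f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$
where only agent $i$ can sample gradients of $f_i$. In an asynchronous method, an agent that finishes a computation uses whatever its buffer holds, sends a message, and continues. The computation delay $B$ is a number such that every agent acts within any $B$ consecutive updates.

Zhou and Pu [1] proved that ADSGD has average squared gradient $\mathcal O(B^2K^{-1/3})$ after $K$ updates, with step sizes that do not involve $B$. They attribute the slow rate to the gap between (1) and the penalized problem that ADSGD minimizes. Synchronously, EXTRA [5] closes this gap using memory alone. Asynchronously, gradient tracking closes it with a second transmitted vector, but its guarantees deteriorate rapidly with $B$ [3, 4].

We ask how far the gap can be reduced if the guarantee must not worsen when some agents become faster. The answer is that memory and step-size schedules do not improve the exponent, while each extra transmitted vector gains exactly one order of bias.

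### 1.1 Related Work

**Asynchronous decentralized methods.** Wu et al. [2] give delay-free step sizes for convex problems. They observe that their methods are inexact, whereas the exact methods they compare with use delay-dependent or diminishing steps. The same division separates ADSGD from ASY-SONATA [3] and R-FAST [4]. We are not aware of an earlier proof that such a trade-off is necessary.

**Lower bounds.** The bounds in [7, 8] cover general protocols, which may wait and aggregate. They therefore do not isolate the cost of delay independence. Koloskova et al. [9] bound the effect of heterogeneity on one algorithm, decentralized SGD. The closest structural result is due to Sundararajan, Van Scoy and Lessard [6], who show that a synchronous linear time-invariant method needs two stored vectors to be exact. In our setting no amount of storage suffices.

**Techniques.** Cascades of consensus filters were used to reduce steady-state error in dynamic averaging by Franceschelli and Gasparri [10]; see also [11]. Our algorithm places such a cascade inside ADSGD. Its analysis uses the penalty interpretation of [12, 1], weighted averages as in [3], and a two-token potential argument of Coppersmith, Tetali and Winkler [13]. Ramsey arguments [14] and characteristic polynomials [15] are established lower-bound tools. We use the former to remove an agent's memory.

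### 1.2 Main Contributions

- We prove an $\Omega(T^{-2p/(2p+1)})$ lower bound for every linear $p$-vector method. Moreover, no single method has worst-case error tending to zero.
- For stationary, locally stable methods, we prove the corresponding trade-off in the criterion of [1]. A transient of $\tau B$ updates forces an error floor $\Omega(\tau^{-2p})$.
- We match both bounds for every $p$, without bounded heterogeneity and with polynomial constants. For $p=1$ and noise-independent schedules, this improves the bound of [1] to $\mathcal O(BK^{-1/2})$, and to $\mathcal O(BK^{-2/3})$ without noise.

## 2 The algorithms

### 2.1 Linear $p$-vector methods

Agent $i$ holds a model $x_i\in\mathbb R^d$ and multicasts a message $z_i\in(\mathbb R^d)^p$. Both are zero before its first update. Let $W=(w_{ij})$ be the mixing matrix, and let $z_{ij}$ be the latest message that $i$ has received from $j$. At each update the agent

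1. reads $\sum_{j\ne i}w_{ij}z_{ij}$;
2. evaluates one stochastic gradient (an extra one is allowed at start-up);
3. replaces its model and its message.

The method is *linear* if every query point, model and message block is a linear combination of all the blocks read and gradients evaluated so far. The coefficients may depend on the agent's own update count, $w_{ii}$, $W$, the problem constants and the horizon. They may not depend on the agent's identity or on the schedule.

ADSGD, its memory-efficient form [1], its local-momentum variants and buffered EXTRA have $p=1$. With symmetric weights and messages delivered in order, ASY-SONATA and R-FAST have $p=2$, because an agent's running sums for different neighbors are proportional.

A method is *stationary* if each coefficient depends only on the age of the term it multiplies, gradients are taken at the current model, and there is no start-up gradient. It is also *locally stable* if, on quadratics of curvature $L$ and $L/2$, an isolated agent has an absolutely summable response to an impulse in its buffer or gradient.

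### 2.2 ADSGD-$p$

Let $L$ be the smoothness constant and $D$ the communication delay bound. Set
$$\gamma=\frac1{2(D+1)},\qquad \tilde W=(1-\gamma)I+\gamma W,\qquad \eta=\frac1{4pL}.$$

**Algorithm 1 (ADSGD-$p$ with step size $\theta$).** Agent $i$ holds $z_i=(z_{i,1},\dots,z_{i,p})$, with model $x_i=z_{i,p}$. Whenever its stochastic gradient $g_i(x_i)$ is ready, it performs
$$z_i\leftarrow \tilde w_{ii}z_i+\sum_{j\ne i}\tilde w_{ij}z_{ij}+\theta\big(-\eta g_i(x_i),\ z_{i,1}-z_{i,2},\ \dots,\ z_{i,p-1}-z_{i,p}\big) \tag{2}$$
and multicasts $z_i$.

For $p=1$, this is the double-step-size ADSGD of [1] with $\beta=\theta\eta$ and $\alpha=\beta/\gamma$. For small $\theta$, the method is stationary and locally stable.

### 2.3 Notation

Update $k\ge0$ is made by agent $i=i_k$, which reads the messages $z_j^{s_{ij}^k}$, with $s_{ii}^k=k$. Put $k_0=0$, and let $k_{r+1}$ be the least index such that every agent updates in $[k_r,k_{r+1})$. This interval is *round* $r$. We have $k_T\le BT$. If every computation takes at most one time unit, then $T$ rounds finish by time $T$.

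Write $\bar x^k$ for the average model, $\rho=\gamma(1-\lambda_2(W))$, and
$$G^k=\frac1n\sum_i\mathbb E\|\nabla f(x_i^k)\|^2,\qquad \mathcal E_T=\frac1T\sum_{r<T}G^{k_r}.$$
The proof in [1] also controls $G^k$, through its bound on the consensus error.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1.** Each $f_i$ is $L$-smooth, and $\sum_i(f_i(0)-\inf f_i)\le\Delta$.

**Assumption 3.2.** Given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$.

**Assumption 3.3.** The schedule is fixed independently of the noise. It has some finite computation delay $B$, and $\max\{k-D,0\}\le s_{ij}^k\le k$.

**Assumption 3.4.** $W$ is symmetric and stochastic, and its graph is connected.

### 3.2 Limits of linear methods

Throughout this subsection, $\sigma=D=0$. The network is the ring on $\{0,\dots,n-1\}$ with weights $1/3$, where $n\ge4p+4$ is even. Constants depend only on $n$ and $p$. Put $(Av)_i=(v_{i-1}+v_{i+1})/2$, and let $\mathbf e_j$ be the $j$-th unit vector.

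The hard instance is
$$f_i(x)=\tfrac L2(x-c_i)^2,\qquad c_0=\sqrt{2\Delta/L},\qquad c_i=0\ \ (i\neq0). \tag{3}$$
For a given method, let $\delta_T^2$ be the supremum of $\mathcal E_T/(L\Delta)$ on (3) over all schedules.

The first step shows that a scheduler can make any linear method behave like a memoryless one with $p$ states.

**Lemma 3.5.** Suppose that a linear $p$-vector method has $\delta_2<\infty$. Then there is a power series $a(\lambda)=\sum_ja_j\lambda^j$, equal to a ratio of polynomials of degree at most $p$, such that for every $T\ge3$,
$$\sum_{m=0}^{T-3}\Big\|\sum_{j\le m}a_jA^j\mathbf e_0-\frac1n\mathbf 1\Big\|^2\le\frac{T\delta_T^2}{n}.$$

An accurate method needs $a$ to be close to one near $\lambda=1$ and close to zero at the other eigenvalues of $A$. The degree limits how well this can be done.

**Theorem 3.6.** Every linear $p$-vector method satisfies, for all $T\ge1$,
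$$\delta_T^2\ge c\,T^{-2p/(2p+1)}.$$
Moreover, every fixed method has $\inf_T\delta_T>0$.

**Remark 3.7.** The first bound extends to nonlinear update rules that are differentiable at zero, preserve zero and do not use $\Delta$, if the supremum also ranges over $\Delta$. Indeed, for each schedule, $x_i^k/c_0$ converges as $c_0\to0$ to the normalized output of the linearized method.

The next result uses the criterion of [1]: the gradient at the average model, averaged over updates.

**Theorem 3.8.** Let $\tau\ge1$. Suppose that a stationary, locally stable, linear $p$-vector method satisfies
$$\frac1K\sum_{k<K}\|\nabla f(\bar x^k)\|^2\le L\Delta\Big(\frac{\tau B}{K}+\epsilon\Big)$$
for all $K$, all schedules, and all scalar quadratic instances obeying Assumption 3.1. Then $\epsilon\ge c\,\tau^{-2p}$.

### 3.3 Convergence of ADSGD-$p$

**Theorem 3.9.** Under Assumptions 3.1–3.4, there are constants $C$ and $\theta_0\le\rho$ such that, for $0<\theta\le\theta_0$, Algorithm 1 satisfies
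$$\mathcal E_T\le C\Big(\frac1{\theta T}+(\theta/\rho)^{2p}\Big)\big(L\Delta+T\theta^2\sigma^2\big),$$
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2\le C\Big(\frac B{\theta K}+(\theta/\rho)^{2p}\Big)\big(L\Delta+K\theta^2\sigma^2\big).$$
Both $C$ and $1/\theta_0$ are bounded by polynomials in $n$, $p$, $D$ and $1/(1-\lambda_2(W))$. Neither depends on $B$.

With $\sigma=0$, the second inequality matches Theorem 3.8. The first gives the minimax rate.

**Corollary 3.10.** On the ring above, for any fixed $D$ and any $T\ge\max\{1,\sigma^2/(L\Delta)\}$,
$$\inf_{\text{linear }p\text{-vector methods}}\ \ \sup_{\text{instances, schedules}}\mathcal E_T=\Theta\Big(\frac{L\Delta}{T^{2p/(2p+1)}}+\sigma\sqrt{\frac{L\Delta}{T}}\Big).$$
The instances range over all dimensions. The constants depend only on $n$, $p$ and $D$.

## 4 Conclusion

For linear gossip methods with guarantees uniform in the computation delay, message size determines the optimal noiseless exponent. It is $2/3$ for one vector, $4/5$ for two, and $2p/(2p+1)$ in general. ADSGD attains the first of these.

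The lower bounds concern time-averaged error and iteration counts linear in $B$. They do not determine the best last-iterate rate or the optimal dependence on the network. They also exclude neighbor-specific messages, agent identities and discontinuous control logic such as a synchronizer [16].

# Appendix

## A Lower Bound Proofs

In this appendix, $c$, $C$ and $O(\cdot)$ depend only on $n$ and $p$.

### A.1 Proof of Lemma 3.5

By linearity we may rescale (3) so that $c_0=1$ and $\Delta=L/2$. Then $G^k=nL^2\|x^k-\mathbf 1/n\|^2$.

Let $\tilde z_i[t]\in\mathbb R^p$ be the mean of the two neighboring messages at the $t$-th update of agent $i$, with $\tilde z_i[0]=0$. Linearity gives
$$\begin{aligned}
z_i[t]&=b(t)c_i+\sum_{0\le s<t}M(s,t)\big(\tilde z_i[s+1]-\tilde z_i[s]\big),\\
x_i[t]&=a_0(t)c_i+\sum_{0\le s<t}\ell(s,t)\big(\tilde z_i[s+1]-\tilde z_i[s]\big).
\end{aligned}\tag{4}$$
The matrices $M$, columns $b$, rows $\ell$ and scalars $a_0$ are common to all agents and schedules.

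**Step 1: the coefficients may be assumed bounded.** Fix $1\le m\le2p$, $t_0\ge1$, and pairs $s_j<t_j$ for $1\le j\le m$. Use the following schedule.

- Each agent $j=1,\dots,m$ makes $s_j$ updates. All of these produce zero.
- Agent $0$ makes $t_0$ updates.
- In the order $j=1,\dots,m$, agent $j$ continues until its count is $t_j$.
- Every remaining agent updates once.

Since $m\le n-2$, the first round ends only at the last of these updates. At that point agent $0$ has model $a_0(t_0)$, and agent $m$ has model
$$2^{-m}\,\ell(s_m,t_m)M(s_{m-1},t_{m-1})\cdots M(s_1,t_1)\,b(t_0).$$
Because $\delta_2<\infty$, these quantities are bounded uniformly in all their arguments.

Let $\mathcal R\subseteq\mathbb R^p$ be the span of all products $M\cdots Mb$, with arbitrary arguments and any number of factors $M$, including none. Let $\mathcal N\subseteq\mathcal R$ be the subspace annihilated by all products $\ell M\cdots M$. Both spaces are invariant under every $M(s,t)$. Every message lies in $\mathcal R$, and every $\ell(s,t)$ vanishes on $\mathcal N$. Hence (4) descends to $\mathcal R/\mathcal N$ without changing any model.

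The span of the column products with at most $j$ factors $M$ grows strictly with $j$ until it stabilizes. So at most $p-1$ factors are needed, and the same holds for row products. Choose a basis of $\mathcal R/\mathcal N$, and a basis of its dual, from these short products. In these bases, every entry of $M(s,t)$, $b(t)$ and $\ell(s,t)$ is a product $\ell M\cdots Mb$ with at most $2p-1$ factors $M$. All entries are therefore bounded. From now on we work in this quotient, whose dimension is at most $p$.

**Step 2: the coefficients may be made nearly constant.** Cover the bounded set of tuples $(M(s,t),\ell(s,t),b(t),a_0(t))$ by finitely many balls of radius $\varepsilon$. Color each pair $s<t$ of positive even integers by a ball containing its tuple. Ramsey's theorem gives an infinite set whose pairs all have the same color. Discard its least element, and call the others $t_0<t_1<\cdots$.

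Along some sequence $\varepsilon\to0$, the centers of the chosen balls converge to a tuple $(M,\ell,b,a_0)$. This tuple does not depend on $T$.

**Step 3: the schedule.** In phase $m=-1,0,\dots,T$, sweep repeatedly through the agents of the same parity as $m$ until each has count $t_{\lceil m/2\rceil}$. Afterwards continue cyclically, so that $B$ is finite.

An active agent's buffer is constant during a phase, and it is zero in phases $-1$ and $0$. At the end of a phase, all nonzero terms of (4) therefore have $s,t\in\{t_j\}$. The end-of-phase values are fixed polynomials in these finitely many coefficients. As $\varepsilon\to0$, the sums in (4) telescope, and the values converge to the solution of
$$z_i^{(m)}=bc_i+M(Az^{(m-1)})_i,\qquad x_i^{(m)}=a_0c_i+\ell(Az^{(m-1)})_i,\qquad z^{(-1)}=0. \tag{5}$$
These identities also hold for the inactive agents, because their neighbors did not move in phase $m-1$. For $m=0$ they hold because odd agents have $c_i=0$. Thus
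$$x^{(m)}=\sum_{j\le m}a_jA^j\mathbf e_0,\qquad a_j=\ell M^{j-1}b\quad(j\ge1).$$
By Cramer's rule, $a(\lambda)=a_0+\lambda\ell(I-\lambda M)^{-1}b$ has numerator and denominator of degree at most $p$.

Every phase contains at least two sweeps, so $k_{m+2}$ is the end of the first sweep of phase $m+1$. At that time, the agents of parity $m$ still hold their models from the end of phase $m$. The other agents held their end-of-phase-$m$ models at time $k_{m+1}$. The squared error at the end of phase $m$ is therefore at most $(G^{k_{m+1}}+G^{k_{m+2}})/(nL^2)$.

Summing over $0\le m\le T-3$ gives at most $2T\delta_T^2L\Delta/(nL^2)=T\delta_T^2/n$. Let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 3.6

**Lemma A.1.** Let $\chi$ have degree at most $p$, and let the absolute values of its coefficients sum to one. For $0<\theta\le1/2$, some $\lambda\in[1-2\theta,1-\theta]$ has $|\chi(\lambda)|\ge c\theta^p$.

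*Proof.* Interpolate at $p+1$ equally spaced points of the interval. The absolute coefficients of each Lagrange polynomial sum to at most $(2p/\theta)^p$. Hence $1\le(p+1)(2p/\theta)^p\max|\chi|$, where the maximum is over these points. ∎

Since $G^0=2L\Delta$, we always have $\delta_T^2\ge2/T$. We may therefore assume that $T$ exceeds a constant and that $\delta=\delta_T$ is finite. Then $\delta_2$ is finite, and Lemma 3.5 applies.

Write $a=P/\chi$, with $\chi$ normalized as in Lemma A.1. Put
$$J=T-3,\qquad \theta=T^{-1/(2p+1)},\qquad \mu_l=\cos(2\pi l/n),\qquad a^{(m)}(\lambda)=\sum_{j\le m}a_j\lambda^j.$$
Parseval's identity on the ring turns Lemma 3.5 into
$$\sum_{m=0}^J\Big[(a^{(m)}(1)-1)^2+\sum_{l=1}^{n-1}a^{(m)}(\mu_l)^2\Big]\le T\delta^2. \tag{6}$$
In particular, $|a_j|\le2\sqrt T\delta$ for $1\le j\le J$.

**Truncation.** The polynomial $\chi a^{(J)}-P$ has at most $p$ terms. Each has degree greater than $J$ and coefficient at most $2\sqrt T\delta$ in absolute value. Since $\sqrt T(1-\theta)^J\le C$,
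$$|\chi(\lambda)a^{(J)}(\lambda)-P(\lambda)|\le C\delta\qquad\text{for }|\lambda|\le1-\theta. \tag{7}$$

**The numerator is small.** Fix $1\le l\le p+1$, so that $0\le\mu_l\le\mu_1<1$. By (6), some $m\in[J/2,J]$ has $|a^{(m)}(\mu_l)|\le2\delta$. Also,
$$|a^{(J)}(\mu_l)-a^{(m)}(\mu_l)|\le\frac{2\sqrt T\delta\,\mu_1^{J/2}}{1-\mu_1}\le C\delta .$$
So (7) gives $|P(\mu_l)|\le C\delta$. Interpolation at these $p+1$ distinct points yields
$$\max_{[-1,1]}|P|\le C\delta. \tag{8}$$

**Evaluation near one.** Take $\lambda$ from Lemma A.1. By (7) and (8), $|a^{(J)}(\lambda)|\le C\delta\theta^{-p}$. On the other hand, summation by parts gives
$$a^{(J)}(\lambda)=(1-\lambda)\sum_{m<J}\lambda^ma^{(m)}(1)+\lambda^Ja^{(J)}(1).$$
These weights sum to one, and their squares sum to at most $1-\lambda+\lambda^{2J}\le C\theta$. Cauchy–Schwarz and (6) give $|a^{(J)}(\lambda)-1|\le C\delta\sqrt{T\theta}$. Therefore
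$$1\le C\delta\big(\theta^{-p}+\sqrt{T\theta}\big)=2C\delta\,T^{p/(2p+1)},$$
which is the first claim.

For the second claim, suppose that $\delta_T\to0$ along a subsequence. The polynomial $P$ does not depend on $T$, so (8) forces $P=0$, and all $a_j$ vanish. Then (6) gives $T-2\le T\delta_T^2$, a contradiction. ∎

### A.3 Proof of Theorem 3.8

We may assume that $\epsilon$ is below a small constant. By scaling, take $\Delta=L$. We use (3) with $c_0=1$, together with one further instance for each even $j$:
$$(c_i)_i=\mathbf e_j,\qquad f_0(x)=\tfrac L4(x-2c_0)^2,\qquad f_i(x)=\tfrac L2(x-c_i)^2\quad(i\ne0).$$
These further instances have minimizer $x^*=1/(n-\frac12)$. In them, agent $0$ acts like an agent of curvature $L$ with the moving center $c_0+x_0/2$.

Alternate between $N$ sweeps of the even agents and $N$ sweeps of the odd agents, so that $B\le nN$. Let $N\to\infty$. By local stability, the models in each fixed phase approach limiting values during all but a vanishing fraction of the phase. These limits obey (5), where $(M,\ell,b,a_0)$ are now the sums of the impulse responses at curvature $L$. In the further instances, $c_0$ is replaced by $c_0+x_0^{(m)}/2$.

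Taking $K=JnN/2$ in the hypothesis gives, for every $J$ and each instance with its own minimizer,
$$\sum_{m<J}|\bar x^{(m)}-x^*|^2\le C(\tau+\epsilon J).$$
For a sequence $v^{(m)}$, put $\hat v(\lambda)=(1-\lambda)\sum_m\lambda^mv^{(m)}$. For $0<\lambda<1$, Jensen's inequality and summation by parts give
$$\hat{\bar x}(\lambda)=x^*+O(\kappa),\qquad \kappa^2=\tau(1-\lambda)+\epsilon. \tag{9}$$
We consider only $\lambda$ for which $\kappa$ is small. On the first instance, $n\hat{\bar x}=a(\lambda)$, so $a(\lambda)=1+O(\kappa)$.

Let $S=a(\lambda A)$. On instance $j$, (5) gives $\hat x=S(\mathbf e_j+\frac12\hat x_0\mathbf e_0)$. Hence
$$n\hat{\bar x}=a(\lambda)(1+\hat x_0/2),\qquad \hat x_0(1-S_{00}/2)=S_{0j}.$$
The case $j=0$ shows that $1-S_{00}/2$ is not identically zero. These power-series identities are thus identities of rational functions.

Since $nx^*=1+x^*/2$, the first identity and (9) give $\hat x_0=x^*+O(\kappa)$. The second, applied first to $j=0$ and then to the other even $j$, gives
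$$S_{0j}=1/n+O(\kappa)\qquad\text{for every even }j. \tag{10}$$

Only even powers of $A$ contribute to these entries. The even part of $a$ is $\tilde a(\lambda^2)$, where
$$\tilde a(w)=a_0+w\,\ell M(I-wM^2)^{-1}b=P(w)/\chi(w).$$
Both polynomials have degree at most $p$. Normalize $\chi$ as in Lemma A.1. Taking Fourier transforms in (10),
$$\tilde a(\lambda^2)=\tfrac12+O(\kappa),\qquad \tilde a(\lambda^2\mu_l^2)=O(\kappa)\quad(1\le l\le p+1).$$
The points $\mu_l^2$ are distinct because $p+1\le n/4$. Letting $\lambda\to1$ and interpolating gives $|P|\le C\sqrt\epsilon$ on $[0,1]$.

Finally, apply Lemma A.1 with $\theta=c/\tau$ for a small $c$, and call the resulting point $w=\lambda^2$. There $\kappa$ is small, so
$$\tfrac14\le\tilde a(w)\le C\sqrt\epsilon\,\tau^p.\qquad∎$$

## B Convergence Proofs

In this appendix, $C$ is bounded by a polynomial in $n$, $p$, $D$ and $1/\rho$. We impose finitely many conditions of the form $C\theta\le1$. Together with $\theta\le\rho$, they define $\theta_0$. Put $\Lambda=I-\tilde W$.

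### B.1 Mixing independently of $B$

Consider a backward random walk on *sites* $(i,k)$. From $(i,k+1)$, it steps to $(i,k)$ if $i\ne i_k$. Otherwise it *uses update* $k$ and steps to $(j,s_{ij}^k)$ with probability $\tilde w_{ij}$. Set
$$h=\lceil2n/\rho\rceil,\qquad R=D+16(D+1)(h+D+1),\qquad H=R(h+1).$$
*Epoch* $m$ is the interval $[K_m,K_{m+1})$, where $K_m=k_{mR}$. Let $\mathcal W_m$ be the set of sites with time in $[K_m-D,K_m]$, and let $\mathcal S_m$ be the set with time in $[K_m-D,K_{m+1}]$. Negative times are omitted.

Start at $\mathsf v\in\mathcal S_m$ and stop once the time is at most $K_m$. Let $P_m(\mathsf v,\cdot)$ be the law of the endpoint, which lies in $\mathcal W_m$. Let $q_m(\mathsf v,k)$ be the probability of using update $k$.

Suppose that $e_{i_k}^{k+1}=\sum_j\tilde w_{i_kj}e_j^{s_{i_kj}^k}+\omega^k$ and that the other agents' values are unchanged. Induction on time gives
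$$e(\mathsf v)=\sum_{\mathsf v'\in\mathcal W_m}P_m(\mathsf v,\mathsf v')e(\mathsf v')+\sum_kq_m(\mathsf v,k)\,\omega^k. \tag{11}$$

**Lemma B.1.**

1. $\sum_kq_m(\mathsf v,k)\le H$ on $\mathcal S_m$, and this sum is at least one on $\mathcal W_{m+1}$.
2. There are probability vectors $\pi_m$ on $\mathcal W_m$ such that $\pi_m=\pi_{m+1}P_m$ and $\|P_m(\mathsf v,\cdot)-\pi_m\|_1\le1/4$ for all $\mathsf v\in\mathcal W_{m+1}$.

*Proof.* The pseudoinverse $Y=\Lambda^+$ is symmetric and has $|Y_{ij}|\le1/\rho$. It satisfies $(\tilde WY)_{ij}=Y_{ij}+1/n$ for $i\ne j$. Place two tokens $X,X'$ on the agents, and move them one at a time according to $\tilde W$, in any non-anticipating order. Until they meet, each move raises $Y_{XX'}$ by $1/n$ in expectation. They therefore meet within $h$ moves in expectation.

The agent that closes a round has no other update in that round. Once the walk has used one update of the round, reaching this agent prevents it from using any more. Placing a motionless token there shows that the walk uses at most $h+1$ updates per round in expectation. This gives the upper bound in part 1.

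A walk from $\mathcal W_{m+1}$ initially skips at most $D$ indices, and each use of an update passes at most $D+1$ indices. It cannot pass a whole round by idle steps, since its agent updates in that round. It therefore uses at least $(R-D)/(D+1)=16(h+D+1)$ updates. This gives the lower bound.

Now run two walks from $\mathcal W_{m+1}$, always advancing one with the larger time. Their times differ by at most $D+1$. Stop when they occupy the same site or one has time at most $K_m$.

Whenever they are at the same agent, they merge if the later walk takes only self-loops until the times agree. This attempt uses at most $D+1$ updates and succeeds with probability at least $(1-\gamma)^{D+1}\ge1/2$. The expected number of updates used before stopping is thus at most $2(h+D+1)$. Stopping without merging requires $16(h+D+1)$ uses, so it has probability at most $1/8$.

Hence any two rows of $P_m$ indexed by $\mathcal W_{m+1}$ are within $1/4$ in $\ell_1$. To construct $\pi_m$, propagate any distribution backward from epoch $N$ and take a diagonal subsequence as $N\to\infty$. Each $\pi_m$ is a mixture of these rows, which proves part 2. ∎

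### B.2 The equilibrium offsets

Let $V_i(z)$ be the vector multiplying $\theta$ in (2), with the exact gradient. It is $3$-Lipschitz. Define
$$Q=\frac{\Lambda(I+\Lambda/\theta)^{p-1}}{\theta\eta},\qquad
\phi(x)=\frac1n\min_{\sum_iu_i=0}\Big[\sum_i\big(f_i(x+u_i)-\inf f_i\big)+\tfrac12\langle u,Qu\rangle\Big].$$
Matrices act on the agent index. On the constraint space, $Q\succeq(\rho/\theta)^p/\eta\ge4L$, so there is a unique minimizer $u(x)$. Clearly $\phi\ge0$ and $\phi(0)\le\Delta/n$.

Put $\mathbf g(x)=(\nabla f_i(x+u_i(x)))_i$. Optimality gives $Qu=-\Pi\mathbf g$, where $\Pi$ subtracts the mean. Comparing two points gives
$$4L\|u(x)-u(x')\|\le L\big(\sqrt n\|x-x'\|+\|u(x)-u(x')\|\big).$$
Thus $\mathbf g$ is $2L\sqrt n$-Lipschitz. By the envelope theorem, $\nabla\phi=\frac1n\sum_i\mathbf g_i$, so $\phi$ is $2L$-smooth.

For $1\le l\le p$, set
$$u^{(l)}(x)=(I+\Lambda/\theta)^{p-l}u(x)=-\theta\eta\,(I+\Lambda/\theta)^{1-l}\Lambda^+\mathbf g(x).$$
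The matrix applied to $\mathbf g$ has norm at most $\eta(\theta/\rho)^l$. Also $\|\mathbf g\|^2\le2Ln\phi$, because $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$. Hence
$$\|u^{(l)}(x)\|^2\le n(\theta/\rho)^{2l}\,\eta\phi(x). \tag{12}$$

For $y=(y_1,\dots,y_p)$, define
$$U_i(y)=\big(u_i^{(1)}(y_p),\dots,u_i^{(p)}(y_p)\big),\qquad Z_i(y)=y+U_i(y),$$
$$\bar V(y)=\big(-\eta\nabla\phi(y_p),\ y_1-y_2,\ \dots,\ y_{p-1}-y_p\big).$$
Each $U_i$ is $C\theta$-Lipschitz, and we require this constant to be at most $1/2$. The relations $\Lambda u^{(1)}=-\theta\eta\Pi\mathbf g$ and $\Lambda u^{(l)}=\theta(u^{(l-1)}-u^{(l)})$ give, block by block,
$$\sum_j\tilde w_{ij}Z_j(y)+\theta V_i(Z_i(y))=Z_i(y)+\theta\bar V(y). \tag{13}$$
At these offsets, every agent has the same drift. This is why unequal update frequencies cause no further bias.

**Lemma B.2.** The function
$$\Psi(y)=\eta\phi(y_1)+\sum_{l=1}^{p-1}\frac{p-l}{2p}\|y_l-y_{l+1}\|^2$$
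is $5$-smooth and satisfies
$$\langle\nabla\Psi,\bar V\rangle\le-\frac{\|\bar V\|^2}{4p},\qquad \|\nabla\Psi\|\le C\|\bar V\|,\qquad \eta\phi(y_p)\le C\Psi(y).$$

*Proof.* The first term of $\Psi$ is $\frac12$-smooth and the sum is $4$-smooth. Write $\bar V=(d_0,\dots,d_{p-1})$. Since $2L\eta=1/(2p)$,
$$\|\eta\nabla\phi(y_1)+d_0\|\le\frac1{2p}\sum_{l\ge1}\|d_l\|.$$
This gives the bound on $\|\nabla\Psi\|$. It also shows that the first term of $\Psi$ contributes at most $-\frac34\|d_0\|^2+\frac1{4p}\sum_{l\ge1}\|d_l\|^2$ to $\langle\nabla\Psi,\bar V\rangle$. The sum contributes
$$\sum_{l\ge1}\frac{p-l}p\langle d_l,d_{l-1}-d_l\rangle\le\sum_{l\ge1}\frac{p-l}{2p}\big(\|d_{l-1}\|^2-\|d_l\|^2\big)\le\frac{\|d_0\|^2}2-\frac1{2p}\sum_{l\ge1}\|d_l\|^2.$$
Adding the two contributions proves the descent inequality. Finally, smoothness and $\phi\ge0$ give $\phi(y_p)\le2\phi(y_1)+2L\|y_1-y_p\|^2$. ∎

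### B.3 Proof of Theorem 3.9

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$ and $\varsigma=\eta\sigma$. Define $y^m$ by
$$\sum_{(j,s)\in\mathcal W_m}\pi_m(j,s)\big(z_j^s-Z_j(y^m)\big)=0.$$
There is a unique solution because the maps $U_j$ are contractions. It depends only on the noise of updates before $K_m$.

Within epoch $m$, put $e_j^s=z_j^s-Z_j(y^m)$ and
$$\epsilon_m=\max_{\mathcal W_m}|e|,\qquad E_m=\max_{\mathcal S_m}|e|,\qquad \nu_m=|\bar V(y^m)|.$$

**Errors within an epoch.** Subtracting (13) from (2) shows that (11) holds with
$$\omega^k=\theta\big(\bar V(y^m)+\xi^k+\zeta^k\big).$$
Here the $\xi^k$ are martingale differences with $|\xi^k|\le\varsigma$, and $\zeta^k=V_{i_k}(z_{i_k}^k)-V_{i_k}(Z_{i_k}(y^m))$ has $|\zeta^k|\le3E_m$.

By Lemma B.1, $E_m\le\epsilon_m+\theta H(\nu_m+\varsigma+3E_m)$. For $6\theta H\le1$, this gives
$$E_m\le2\epsilon_m+C\theta(\nu_m+\varsigma). \tag{14}$$

**Motion of $y^m$.** Average (11) with respect to $\pi_{m+1}$. The first sum on the right vanishes by the definition of $y^m$. By the definition of $y^{m+1}$, the left side equals $y^{m+1}-y^m$ plus an average of the vectors $U_j(y^{m+1})-U_j(y^m)$. Consequently,
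$$|y^{m+1}-y^m|\le C\theta(\nu_m+\varsigma+E_m), \tag{15}$$
$$y^{m+1}=y^m+\theta h_m\bar V(y^m)+\theta\bar\xi_m+r_m,\qquad |r_m|\le C\theta(E_m+\theta\nu_m+\theta\varsigma). \tag{16}$$
Here $h_m\in[1,H]$ is deterministic. The term $\bar\xi_m$ is a deterministic linear combination of the noises in epoch $m$, so it has mean zero given $y^m$.

**Errors across epochs.** For $\mathsf v\in\mathcal W_{m+1}$, the first sum in (11) has $|\cdot|\le\epsilon_m/4$. This follows from Lemma B.1, since $e$ has $\pi_m$-average zero. Changing the reference from $y^m$ to $y^{m+1}$ adds at most $2|y^{m+1}-y^m|$. By (14) and (15), for small $\theta$,
$$\epsilon_{m+1}\le\tfrac14\epsilon_m+C\theta(\nu_m+\varsigma+E_m)\le\tfrac12\epsilon_m+C\theta(\nu_m+\varsigma).$$
Initially $z^0=0$, so $\|y^0\|\le2\max_j\|U_j(0)\|$. By (12), $\epsilon_0\le C\theta\sqrt{\eta\Delta}$ and $\Psi(y^0)\le C\eta\Delta$.

Let $\Gamma_N=\eta\Delta+\sum_{m<N}(\nu_m^2+\varsigma^2)$. Square and sum the last recursion, then use (14) and (16). This gives
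$$\sum_{m<N}E_m^2\le C\theta^2\Gamma_N,\qquad \sum_{m<N}|r_m|^2\le C\theta^4\Gamma_N. \tag{17}$$

**Descent.** Lemma B.2, (15) and (16) give
$$\mathbb E\Psi(y^{m+1})\le\mathbb E\Psi(y^m)-\frac\theta{4p}\nu_m^2+C\nu_m|r_m|+C\theta^2(\nu_m^2+\varsigma^2+E_m^2).$$
By (17) and Cauchy–Schwarz, the last two terms sum to at most $C\theta^2\Gamma_N$. For small $\theta$, the part involving $\nu_m^2$ is absorbed by the negative term. Using (17) once more, we obtain for every $N$
$$\mathbb E\Psi(y^N)+\theta\sum_{m<N}(\nu_m^2+E_m^2)\le C(\eta\Delta+N\theta^2\varsigma^2). \tag{18}$$

**Gradients of $f$.** Let $k$ lie in epoch $m$, and let $x$ be any $x_i^k$ or $\bar x^k$. Then
$$\nabla f(x)=n\nabla\phi(y_p^m)+\sum_j\big[\nabla f_j(x)-\nabla f_j(y_p^m+u_j(y_p^m))\big].$$
Hence $|\nabla f(x)|\le n\nu_m/\eta+nL\big(E_m+2|u(y_p^m)|\big)$. By (12) with $l=p$ and Lemma B.2,
$$\mathbb E\|\nabla f(x)\|^2\le CL^2\big(\nu_m^2+E_m^2+(\theta/\rho)^{2p}\,\mathbb E\Psi(y^m)\big).$$
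An epoch contains $R$ rounds and at most $RB$ updates. Averaging over the first $T$ rounds and using (18) for $N\le T$ gives the first inequality of the theorem. Averaging over the first $K$ updates and using (18) for $N\le K$ gives the second. ∎

### B.4 Proof of Corollary 3.10

For the upper bound, apply Theorem 3.9 with
$$\theta=\min\Big\{\theta_0T^{-1/(2p+1)},\ \sqrt{L\Delta/(\sigma^2T)}\Big\}.$$
Theorem 3.6 gives the first term of the lower bound.

For the second term we use [7, Theorem 1]. There are absolute constants $c,c'>0$ such that the following holds for $\varepsilon\le c'\sqrt{L\Delta'}$. There is an $L$-smooth function $F$ with $F(0)-\inf F\le\Delta'$, and an unbiased oracle of variance at most $\sigma^2$, on which every zero-respecting algorithm needs at least $cL\Delta'\sigma^2/\varepsilon^4$ queries to reach $\mathbb E\|\nabla F\|\le\varepsilon$.

Give every agent this function with $\Delta'=\Delta/n$, and use the cyclic schedule. All query points and models lie in the span of earlier gradients, so the network is zero-respecting. It makes at most $n(T+1)$ queries in $T$ rounds. Take $\varepsilon^2$ to be a sufficiently small multiple of $\sigma\sqrt{L\Delta/T}$, which is admissible because $T\ge\sigma^2/(L\Delta)$. Then $G^{k_r}\ge n^2\varepsilon^2$ for every $r<T$. ∎
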